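\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NNN}{\mathbb{N}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\FFF}{\mathbb{F}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pn}{\hat P_{n}}

\begin{document}
\title{Two-sided nonasymptotic estimates with exact exponents for errors of the sample average approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the tail function of the error in the optimal value of the Sample Average Approximation from above and from below, for every sample size and every deviation. Both estimates have the same exponent, namely the least relative entropy needed to move the optimal value by the given amount. They differ by a factor $8$ and by a shift of the deviation. The goal function only needs a square integrable envelope, and the estimates refer to the event that the empirical second moment of this envelope is not too large. If the uniform entropy integral is finite, the shift is of order $n^{-1/2}$. All constants are explicit. This sharpens an upper estimate due to Kr\"atschmer, and the new exponent cannot be improved for any single program. The main tool is a finite sample version of Sanov's theorem for arbitrary, not necessarily convex, sets of distributions, in which no covering number appears as a prefactor. It is also applied to programs under mean upper semideviations and under divergence risk measures.
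\end{abstract}

\textbf{keywords:} Sample Average Approximation, risk averse stochastic program, Sanov's theorem, relative entropy, exchangeability, Rademacher averages, covering numbers.

\section{Introduction}
Let $Z$ be a $d$-dimensional random vector with distribution $P$, let $\Theta$ be a nonvoid set of decisions, and let $G:\Theta\times\RRR^{d}\to\RRR$ be a goal function. We write $Q[f]$ for the integral of $f$ w.r.t. a measure $Q$. The risk neutral stochastic program
\begin{equation}\label{program}
\inf_{\theta\in\Theta}\EEE\big[G(\theta,Z)\big]
\end{equation}
has optimal value $v(P)$, where $v(Q):=\inf_{\theta\in\Theta}Q[G(\theta,\cdot)]$. Given independent copies $Z_{1},Z_{2},\dots$ of $Z$ on a complete probability space $(\Omega,\mathcal F,\MP)$, the \emph{Sample Average Approximation} (SAA) replaces $P$ with the empirical distribution $\Pn$ of $Z_{1},\dots,Z_{n}$ (see \cite{SDR}). In a \emph{risk averse} program
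\begin{equation}\label{averse}
\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big)
\end{equation}
a distribution-invariant risk measure $\rho$ takes the place of the expectation, and the SAA is formed in the same way. We are interested in the tail function of the error $|v(\Pn)-v(P)|$ and of its risk averse counterparts.

Our starting point is the main theorem of Kr\"atschmer \cite[Theorem 2.2]{K}. It needs no continuity of $G$ in $\theta$ and therefore covers two stage mixed-integer programs. Suppose that the functions $G(\theta,\cdot)$ have a square integrable envelope $\xi$ and a finite uniform entropy integral $J$. Then, for $n\ge\|\xi\|_{P,2}^{2}/2$ and for $\varepsilon$ beyond a threshold of order $\|\xi\|_{P,2}J/\sqrt n$,
\begin{equation}\label{old}
\MP\big(|v(\Pn)-v(P)|\ge\varepsilon\big)\le\exp\big(-c\sqrt n\,\varepsilon/\|\xi\|_{P,2}\big)+\MP(\Omega\setminus B_{n}).
\end{equation}
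Here $c<1/32$ is explicit and $B_{n}:=\{\Pn[\xi^{2}]\le2P[\xi^{2}]\}$. In \cite{K} this is carried over to mean upper semideviations and divergence risk measures.
\medskip

Three lines of work bear on the first term in \eqref{old}. Concentration inequalities for empirical processes \cite{Bousquet,Panchenko,Adamczak} lead to exponents of order $n\varepsilon^{2}$. Bounds of this order for the SAA are given in \cite{GJN} for convex programs and in \cite{OT} under heavy tails; see \cite{BT} for risk measures and \cite{NWG} for recent rates without smoothness. Such exponents depend on the program through variances and bounds on ranges or moments, and in general they are not the true ones.

Gaussian approximations of suprema \cite{CCK} describe the bulk of the distribution. For maxima of sums their sharp or nearly sharp rates were found recently \cite{CCKK,LM}. The errors there are additive, so that exponentially small probabilities are not resolved.

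The true exponents come from large deviation theory \cite{Wu,KKW,Weber}, but as limits for $n\to\infty$. For finite $n$, the upper bound in Sanov's theorem holds without loss for suitable convex sets of distributions \cite{Csiszar}. However, $v$ is concave, and the set on which the SAA underestimates $v(P)$ by $\varepsilon$ is the complement of a convex set. Such sets are usually covered by convex ones, as in \cite{BGV}, at the price of a prefactor which is a covering number of a space of measures.
\medskip

We show that the true exponent is valid for every sample size, once the deviation is shifted by an amount of the same order as the threshold in \eqref{old}. Let $I(\varepsilon)$ be the least relative entropy w.r.t. $P$ of a distribution $Q$ with $Q[\xi^{2}]\le2P[\xi^{2}]$ and $|v(Q)-v(P)|\ge\varepsilon$. Under the assumptions of \cite[Theorem 2.2]{K}, and with $r_{n}=8\|\xi\|_{P,2}J/\sqrt n$, we obtain
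\begin{equation}\label{new}
\tfrac14\,e^{-nI(\varepsilon+220r_{n})}\le\MP\big(\{|v(\Pn)-v(P)|\ge\varepsilon\}\cap B_{n}\big)\le2\,e^{-nI(\varepsilon-26r_{n})}
\end{equation}
for all $n\in\NNN$ and all $\varepsilon>0$. For bounded $G$ one may arrange $B_{n}=\Omega$. The entropy integral may be replaced with a smaller Rademacher constant, which in some cases does not depend on the dimension of $\theta$. One consequence is that, up to the shift and a factor $8$, the SAA is no more likely to fall below a given level than the sample average at one single decision. To our knowledge, estimates like \eqref{new} have not been available under entropy conditions, even for bounded goal functions.

The proof of the upper estimate begins like the proof of Sanov's theorem by Dupuis and Ellis \cite{DE}: the law of the sample is changed, and the empirical distribution is compared with the average of the successive conditional distributions. Their difference is a martingale average, which for general dependent samples is not controlled by uniform entropy. The new observation is that the changed law is exchangeable, and that this reduces the comparison to sampling without replacement. Exchangeability is combined with the chain rule for a different purpose in the finite de Finetti theorem of \cite{GK}. Also related are the bounds of Eldan \cite{Eldan} and Augeri \cite{Augeri} for the mean-field approximation on the discrete cube in terms of Gaussian and Rademacher widths.
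\medskip

Section \ref{neutral} contains the results for risk neutral programs together with the underlying version of Sanov's theorem. Mean upper semideviations are treated in Section \ref{semi} and divergence risk measures in Section \ref{div}. The longer proofs are collected in Section \ref{proofs}.

\section{Two-sided error estimates in the risk neutral case}\label{neutral}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A 1)] All functions $G(\theta,\cdot)$ are Borel measurable.
\item[(A 2)] They have a strictly positive envelope $\xi$, i.e. a Borel function with $|G(\theta,\cdot)|\le\xi$ for all $\theta$, and $P[\xi^{2}]<\infty$.
\item[(A 3)] Some at most countable subset of $\Theta$ yields the same optimal value for the program under consideration and, almost surely, for its SAA.
\end{itemize}
The separability conditions (A 3), (A 3$'$) and (A 3$''$) of \cite{K} imply the present (A 3) in the respective settings. From now on $\Theta$ is replaced with the countable subset, so that all optimal values are random variables. We set $\FFF^{\Theta}:=\{G(\theta,\cdot)\mid\theta\in\Theta\}$.

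Let $\FFF$ be a nonvoid, at most countable class of Borel functions on $\RRR^{d}$ with envelope $\zeta$. For probability measures which integrate $\zeta$ put $\|Q-Q'\|_{\FFF}:=\sup_{h\in\FFF}|Q[h]-Q'[h]|$. With independent uniform random signs $\sigma_{j}$, let $\kappa_{n}(\FFF,\zeta)$ be the least number $\kappa\ge1$ such that
\begin{equation}\label{type}
\EEE\Big[\sup_{h\in\FFF}\Big|\sum_{j=1}^{n}\sigma_{j}\lambda_{j}h(z_{j})\Big|\Big]\le\kappa\Big(\sum_{j=1}^{n}\lambda_{j}^{2}\zeta(z_{j})^{2}\Big)^{1/2}\quad\text{for all }z_{j}\in\RRR^{d},\ \lambda_{j}\in\RRR.
\end{equation}
This is a type $2$ constant in the sense of Banach space theory (cf. \cite[Chapter 9]{LT}). It never exceeds $\sqrt n$. We abbreviate $\kappa_{n}:=\kappa_{n}(\FFF^{\Theta},\xi)$. The entropy integral of \cite{K} is
\[
J(\FFF,\zeta,\delta):=\int_{0}^{\delta}\sup_{Q}\sqrt{\ln\big(2N(u\|\zeta\|_{Q,2},\FFF,L^{2}(Q))\big)}\,du,
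\]
where $Q$ runs through the finitely supported probability measures and $N$ denotes covering numbers with centers in $\FFF$. The following standard bounds are verified in Subsection \ref{pfRad}.

\begin{proposition}\label{kappa}
\begin{itemize}
\item[1)] $\kappa_{n}\le4\sqrt2\,J(\FFF^{\Theta},\xi,1/2)$ for all $n$. The integral may also be taken for the original, possibly uncountable, set of decisions.
\item[2)] Let $\Theta$ lie in the Euclidean unit ball of $\RRR^{m}$, and let $G(\theta,z)=\varphi(\langle\theta,a(z)\rangle,z)$ with $1$-Lipschitz functions $\varphi(\cdot,z)$. If $\xi\ge\|a(\cdot)\|_{2}+|\varphi(0,\cdot)|$, then $\kappa_{n}\le3$ for all $n$ and $m$.
\end{itemize}
\end{proposition}
Explicit bounds of the entropy integral for H\"older continuous and piecewise H\"older continuous goal functions are provided by \cite[Propositions 2.6, 2.8]{K}.
\medskip

The relative entropy is $D(Q\|P):=Q[\ln(dQ/dP)]$ if $Q\ll P$, and $\infty$ otherwise. We write $D(Q):=D(Q\|P)$. For $b>0$ with $b^{2}\ge2P[\zeta^{2}]$ let
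\[
\cQ_{b}^{\zeta}:=\big\{Q\text{ probability measure on }\RRR^{d}\mid Q[\zeta^{2}]\le b^{2}\big\},\qquad B_{n,b}^{\zeta}:=\big\{\Pn\in\cQ_{b}^{\zeta}\big\}.
\]
For $\zeta=\xi$ and the least admissible $b$ this is the event $B_{n}$ in \eqref{old}. If $\zeta$ is constant, then $B_{n,b}^{\zeta}=\Omega$. The usual proof of Pinsker's inequality rests on $3(q-1)^{2}\le(2q+4)(q\ln q-q+1)$ for $q\ge0$. Together with the Cauchy--Schwarz inequality this gives
\begin{equation}\label{pinsker0}
\Big(\int\zeta\,d|Q-P|\Big)^{2}\le\tfrac23\big(Q[\zeta^{2}]+2P[\zeta^{2}]\big)D(Q)\quad\text{for }Q\ll P,
\end{equation}
and in particular
\begin{equation}\label{pinsker}
\|Q-P\|_{\FFF}^{2}\le\tfrac43\,b^{2}D(Q)\quad\text{for }Q\in\cQ_{b}^{\zeta}.
\end{equation}
With the convention $\inf\emptyset=\infty$, our main result reads as follows.

\begin{theorem}\label{main}
Let (A 1) -- (A 3) hold, let $b^{2}\ge2P[\xi^{2}]$, and set $r_{n}:=\kappa_{n}b/\sqrt n$ and
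\[
I(x):=\inf\big\{D(Q)\mid Q\in\cQ_{b}^{\xi},\ |v(Q)-v(P)|\ge x\big\}\quad(x\in\RRR).
\]
Then for all $n\in\NNN$ and $\varepsilon>0$
\[
\tfrac14\,e^{-nI(\varepsilon+220r_{n})}\le\MP\big(\{|v(\Pn)-v(P)|\ge\varepsilon\}\cap B_{n,b}^{\xi}\big)\le2\,e^{-nI(\varepsilon-26r_{n})}.
\]
Moreover, $I(x)\ge3x^{2}/(4b^{2})$ for $x\ge0$. The statements remain true if $|v(\cdot)-v(P)|$ is replaced, in the event and in the definition of $I$, with $v(\cdot)-v(P)$, with $v(P)-v(\cdot)$, or with the uniform deviation $\|\cdot-P\|_{\FFF^{\Theta}}$.
\end{theorem}

It will be derived from the following finite sample version of Sanov's theorem.

\begin{theorem}\label{sanov}
Let $\FFF$ be an at most countable class with square $P$-integrable envelope $\zeta$. Let $b>0$ satisfy $b^{2}\ge2P[\zeta^{2}]$, let $n\in\NNN$, and let $r_{n}\ge\kappa_{n}(\FFF,\zeta)\,b/\sqrt n$.
\begin{itemize}
\item[1)] For every $s>0$
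\[
\MP\Big(\big\{\|\Pn-Q\|_{\FFF}\ge26r_{n}\text{ for all }Q\in\cQ_{b}^{\zeta}\text{ with }D(Q)<s\big\}\cap B_{n,b}^{\zeta}\Big)\le2e^{-ns}.
\]
\item[2)] For every $Q\in\cQ_{b}^{\zeta}$
\[
\MP\Big(\big\{\|\Pn-Q\|_{\FFF}\le220r_{n}\big\}\cap B_{n,b}^{\zeta}\Big)\ge\tfrac14e^{-nD(Q)}.
\]
\end{itemize}
\end{theorem}
The two statements are proved in Subsections \ref{pfUpper} and \ref{pfLower}. They transfer to every functional of the distribution which is uniformly continuous w.r.t. $\|\cdot\|_{\FFF}$.

\begin{corollary}\label{transfer}
In the setting of Theorem \ref{sanov}, let $T:\cQ_{b}^{\zeta}\to\RRR$ satisfy $|T(Q)-T(Q')|\le\omega(\|Q-Q'\|_{\FFF})$ with a nondecreasing function $\omega$, and let $T(\Pn)$ be measurable on $B_{n,b}^{\zeta}$. Put $I_{T}(x):=\inf\{D(Q)\mid Q\in\cQ_{b}^{\zeta},\,T(Q)\ge x\}$. Then for all $x\in\RRR$
\[
\tfrac14\,e^{-nI_{T}(x+\omega(220r_{n}))}\le\MP\big(\{T(\Pn)\ge x\}\cap B_{n,b}^{\zeta}\big)\le2\,e^{-nI_{T}(x-\omega(26r_{n}))}.
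\]
\end{corollary}
\begin{proof}
Let $0<s<I_{T}(x-\omega(26r_{n}))$; if there is no such $s$, the upper estimate is trivial. On the event in question, any $Q\in\cQ_{b}^{\zeta}$ with $\|\Pn-Q\|_{\FFF}<26r_{n}$ satisfies $T(Q)\ge x-\omega(26r_{n})$ and hence $D(Q)>s$. So Theorem \ref{sanov}, 1) bounds its probability by $2e^{-ns}$, and we let $s$ increase. For the lower estimate apply Theorem \ref{sanov}, 2) to each $Q\in\cQ_{b}^{\zeta}$ with $T(Q)\ge x+\omega(220r_{n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each of the four functionals vanishes at $P$ and is $1$-Lipschitz w.r.t. $\|\cdot\|_{\FFF^{\Theta}}$. Apply Corollary \ref{transfer} and \eqref{pinsker}.
\end{proof}

Next we state a consequence which does not refer to relative entropy. It says that the sum in a union bound over all decisions may be replaced with its largest term.

\begin{corollary}\label{single}
In the setting of Theorem \ref{main}, for all $n\in\NNN$ and $x\in\RRR$,
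\begin{align*}
\MP\big(\{v(\Pn)\le x-246r_{n}\}\cap B_{n,b}^{\xi}\big)&\le8\,\sup_{\theta\in\Theta}\MP\Big(\frac1n\sum_{j=1}^{n}G(\theta,Z_{j})\le x\Big),\\
\MP\big(\{v(\Pn)\le x-26r_{n}\}\cap B_{n,b}^{\xi}\big)&\le2\,\sup_{\theta\in\Theta}\,\inf_{\lambda\ge0}\EEE\big[e^{\lambda(x-G(\theta,Z))}\big]^{n}.
\end{align*}
\end{corollary}
\begin{proof}
Let $y\in\RRR$ with $p:=\MP(\{v(\Pn)\le y-26r_{n}\}\cap B_{n,b}^{\xi})>0$, and choose $s$ with $2e^{-ns}<p$. By Theorem \ref{sanov}, 1) there are $Q\in\cQ_{b}^{\xi}$ and $\theta\in\Theta$ with $D(Q)<s$ and $Q[G(\theta,\cdot)]<y$. By Theorem \ref{sanov}, 2), the sample average at $\theta$ is at most $y+220r_{n}$ with probability at least $e^{-ns}/4$. Furthermore, the entropy inequality $\ln P[e^{f}]\ge Q[f]-D(Q)$ gives $\EEE[e^{\lambda(y-G(\theta,Z))}]\ge e^{-s}$ for every $\lambda\ge0$. Let $2e^{-ns}$ increase to $p$, and take $y=x-220r_{n}$ and $y=x$ respectively.
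\end{proof}

\begin{remark}\label{sharp}
Let us discuss in which sense the results are sharp.
\begin{itemize}
\item[1)] If $r_{n}\to0$, then $-n^{-1}$ times the logarithm of the probability in Theorem \ref{main} tends to $I(\varepsilon)$ at every continuity point of $I$. Thus for no program can the exponent be enlarged at such a point. Exponents built from variance and range may be smaller by an arbitrary factor. For instance, take one decision whose cost is symmetric, with modulus $1$ with probability $\pi$ and modulus $1/4$ otherwise. Then $I(1/2)\ge\frac13\ln(1/\pi)-\ln2$, while the range is fixed and the variance stays in $[1/16,1]$.
\item[2)] The Rademacher constant in Theorem \ref{sanov} is unavoidable. Suppose that statement 1) holds for all $n$ and all finitely supported $P$, with $b=\sqrt2\|\zeta\|_{P,2}$ and with $Kb/\sqrt n$ in place of $26r_{n}$. Take $P=\sum_{j}\lambda_{j}^{2}\delta_{z_{j}}$, where $\sum_{j}\lambda_{j}^{2}=1$, and $ns=\ln8$. By \eqref{pinsker} we get $\sqrt n\|\Pn-P\|_{\FFF}\le(K+2)b$ with probability at least $3/4-o(1)$. By the central limit theorem, the median of $\sup_{h}|\sum_{j}\gamma_{j}\lambda_{j}(h(z_{j})-P[h])|$ is then at most $(K+2)b$, where the $\gamma_{j}$ are independent and standard normal. The mean of a Gaussian seminorm is at most a universal multiple of its median, and Gaussian averages dominate Rademacher averages up to the factor $\sqrt{\pi/2}$ (see \cite[Chapters 3, 4]{LT}). Since $|P[h]|\le b$, it follows that $\sup_{n}\kappa_{n}(\FFF,\zeta)$ is at most a universal multiple of $K+1$.
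\end{itemize}
\end{remark}

We have not optimized the numbers $26$ and $220$, and $26r_{n}$ may exceed the threshold in \eqref{old} by a numerical factor. The remaining range is covered by the next bound, which has a smaller shift but not the exact exponent. Bounds of this kind are known (cf. \cite{Panchenko,OT}); a short proof is included in Subsection \ref{pfGauss}.

\begin{proposition}\label{gauss}
In the setting of Theorem \ref{main}, for all $x>0$,
\[
\MP\Big(\big\{\|\Pn-P\|_{\FFF^{\Theta}}\ge x+2\kappa_{n}\|\xi\|_{P,2}/\sqrt n\big\}\cap B_{n,b}^{\xi}\Big)\le\exp\big(-3nx^{2}/(4b^{2})\big).
\]
\end{proposition}

\begin{remark}
The threshold in \cite[Theorem 2.2]{K} exceeds $\big(1+32\sqrt2\,J(\FFF^{\Theta},\xi,1/4)\big)\|\xi\|_{P,2}/\sqrt n$. Since $J(\FFF^{\Theta},\xi,1/2)\le2J(\FFF^{\Theta},\xi,1/4)$, it exceeds $(1+4\kappa_{n})\|\xi\|_{P,2}/\sqrt n$. For $\varepsilon$ beyond it and $y:=\sqrt n\,\varepsilon/\|\xi\|_{P,2}>1$, Proposition \ref{gauss} gives the bound $e^{-3y^{2}/32}$, whereas the first term in \eqref{old} is at least $e^{-y/32}$. Hence the results of this section contain \cite[Theorem 2.2]{K}, including its constants and its remainder term.
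\end{remark}

\section{Two-sided error estimates under mean upper semideviations}\label{semi}
For risk averse programs we apply Corollary \ref{transfer} to classes of the form
\[
\FFF_{\varphi,M}:=\big\{\varphi\big(G(\theta,\cdot)+x\big)\mid\theta\in\Theta,\ x\in[-M,M]\cap\mathbb{Q}\big\}.
\]
\begin{lemma}\label{compose}
Let $\varphi:\RRR\to\RRR$ be convex and nondecreasing with $\varphi(0)=0$ and right derivative $\varphi'_{+}$, and let $M>0$. Then $\zeta:=(\xi+M)\,\varphi'_{+}(\xi+M)$ is an envelope of $\FFF_{\varphi,M}$, and $\kappa_{n}(\FFF_{\varphi,M},\zeta)\le4\kappa_{n}$.
\end{lemma}
The proof is given in Subsection \ref{pfRad}. By dominated convergence, admitting all $x\in[-M,M]$ does not change the seminorm of $\FFF_{\varphi,M}$.
\medskip

Fix $p\in[1,\infty[$ and $a\in\,]0,1]$, and let $\rho$ in \eqref{averse} be the mean upper semideviation $\rho_{p,a}(X)=\EEE[X]+a\|(X-\EEE[X])^{+}\|_{p}$. Under a distribution $Q$ the optimal value is
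\[
v_{p,a}(Q):=\inf_{g\in\FFF^{\Theta}}\Big\{Q[g]+a\big\|(g-Q[g])^{+}\big\|_{Q,p}\Big\}.
\]

\begin{theorem}\label{thmSemi}
Let (A 1) -- (A 3) hold with $P[\xi^{2p}]<\infty$. Set
\[
M:=3\|\xi\|_{P,2p},\quad\zeta:=p(\xi+M)^{p},\quad b:=\sqrt2\|\zeta\|_{P,2},\quad r_{n}:=5\kappa_{n}b/\sqrt n,
\]
and $\omega(\delta):=(1+a)M^{1-p}\delta+a\delta^{1/p}$. Let $I_{p,a}(x)$ be the infimum of $D(Q)$ over all $Q\in\cQ_{b}^{\zeta}$ with $|v_{p,a}(Q)-v_{p,a}(P)|\ge x$. Then for all $n\in\NNN$ and $\varepsilon>0$
\begin{align*}
\tfrac14\,e^{-nI_{p,a}(\varepsilon+\omega(220r_{n}))}&\le\MP\big(\{|v_{p,a}(\Pn)-v_{p,a}(P)|\ge\varepsilon\}\cap B_{n,b}^{\zeta}\big)\\
&\le2\,e^{-nI_{p,a}(\varepsilon-\omega(26r_{n}))}.
\end{align*}
Moreover, $I_{p,a}(\omega(\delta))\ge3\delta^{2}/(4b^{2})$ for $\delta\ge0$.
\end{theorem}
\begin{proof}
Let $\varphi(y):=(y^{+})^{p}$ and $\FFF:=\FFF_{\varphi,M}\cup\{M^{p-1}g\mid g\in\FFF^{\Theta}\}$. Since $M^{p-1}\xi\le\zeta$, Lemma \ref{compose} shows that $\zeta$ is an envelope of $\FFF$ and that $\kappa_{n}(\FFF,\zeta)\le5\kappa_{n}$. For $Q\in\cQ_{b}^{\zeta}$ we have
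\[
Q[\xi]+M\le\|\xi+M\|_{Q,2p}\le2^{1/(2p)}\cdot4M/3\le2M,
\]
so $|Q[g]|\le M$ for $g\in\FFF^{\Theta}$. Now let $Q,Q'\in\cQ_{b}^{\zeta}$ and $\delta:=\|Q-Q'\|_{\FFF}$. Then $|Q[g]-Q'[g]|\le M^{1-p}\delta$. The integrals of $\varphi(g-Q[g])$ under $Q$ and $Q'$ differ by at most $\delta$, hence their $p$-th roots by at most $\delta^{1/p}$. By Minkowski's inequality, changing the center from $Q[g]$ to $Q'[g]$ adds at most $M^{1-p}\delta$. Thus $|v_{p,a}(Q)-v_{p,a}(Q')|\le\omega(\delta)$, and Corollary \ref{transfer} and \eqref{pinsker} complete the proof.
\end{proof}

\begin{remark}
If the entropy integral is finite, the shift is of order $n^{-1/(2p)}$, like the threshold in \cite[Theorem 3.5]{K}. That theorem requires a moment of order $2p+2$ and gives an upper estimate with an exponent proportional to $\sqrt n$. For $p>1$ we do not claim that the order of the shift is best possible.
\end{remark}

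\section{Two-sided error estimates under divergence risk measures}\label{div}
Let $\Phi:[0,\infty[\,\to[0,\infty]$ be convex and lower semicontinuous, with $\inf\Phi=0$ and $\Phi(x)/x\to\infty$ for $x\to\infty$. Assume that $\Phi$ is finite at $0$ and at some $x_{0}\in\,]1,2]$. Then $\Phi^{*}(y):=\sup_{x\ge0}(xy-\Phi(x))$ is finite, convex and nondecreasing, with $\Phi^{*}(0)=0$. We use the representation of the associated divergence risk measure as an optimized certainty equivalent (\cite{BenTal}, \cite[Theorem 4.1]{K}). Accordingly, the optimal value under $Q$ is
\[
v_{\Phi}(Q):=\inf_{g\in\FFF^{\Theta}}\,\inf_{x\in\RRR}\big\{Q[\Phi^{*}(g+x)]-x\big\}.
\]
Set
\[
W:=\Phi^{*}(\xi)+x_{0}\xi,\qquad M:=\Phi(0)+\frac{\Phi(x_{0})+4P[W]}{x_{0}-1},\qquad\zeta_{0}:=(\xi+M)\,\Phi^{*\prime}_{+}(\xi+M).
\]

\begin{theorem}\label{thmDiv}
Let (A 1) -- (A 3) hold with $P[W]<\infty$ and $P[\zeta_{0}^{2}]<\infty$. Set
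\[
\zeta:=\big(\zeta_{0}^{2}+P[\zeta_{0}^{2}]\,W/P[W]\big)^{1/2},\quad b:=2\|\zeta_{0}\|_{P,2},\quad r_{n}:=4\kappa_{n}b/\sqrt n.
\]
Let $I_{\Phi}(x)$ be the infimum of $D(Q)$ over all $Q\in\cQ_{b}^{\zeta}$ with $|v_{\Phi}(Q)-v_{\Phi}(P)|\ge x$. Then for all $n\in\NNN$ and $\varepsilon>0$
\[
\tfrac14\,e^{-nI_{\Phi}(\varepsilon+220r_{n})}\le\MP\big(\{|v_{\Phi}(\Pn)-v_{\Phi}(P)|\ge\varepsilon\}\cap B_{n,b}^{\zeta}\big)\le2\,e^{-nI_{\Phi}(\varepsilon-26r_{n})}.
\]
Moreover, $I_{\Phi}(x)\ge3x^{2}/(4b^{2})$ for $x\ge0$.
\end{theorem}
\begin{proof}
From $\Phi^{*}(M)\ge x_{0}M-\Phi(x_{0})>0$ we get $\zeta_{0}>0$, so that $b^{2}=2P[\zeta^{2}]>0$. Every $Q\in\cQ_{b}^{\zeta}$ satisfies $Q[W]\le4P[W]$. For such $Q$ and for $g\in\FFF^{\Theta}$ let $\psi(x):=Q[\Phi^{*}(g+x)]-x$. Then $\psi(0)\le Q[\Phi^{*}(\xi)]$. The bounds $\Phi^{*}(y)\ge-\Phi(0)$ and $\Phi^{*}(y)\ge x_{0}y-\Phi(x_{0})$ give
\begin{align*}
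\psi(x)&\ge-\Phi(0)-x>4P[W]\ge\psi(0)&&\text{for }x<-M,\\
\psi(x)&\ge(x_{0}-1)x-x_{0}Q[\xi]-\Phi(x_{0})>Q[W]-x_{0}Q[\xi]\ge\psi(0)&&\text{for }x>M.
\end{align*}
So $x$ may be restricted to $[-M,M]$, and $v_{\Phi}$ is $1$-Lipschitz on $\cQ_{b}^{\zeta}$ w.r.t. the seminorm of $\FFF_{\Phi^{*},M}$. Since $\zeta\ge\zeta_{0}$, Lemma \ref{compose} yields $\kappa_{n}(\FFF_{\Phi^{*},M},\zeta)\le4\kappa_{n}$. Apply Corollary \ref{transfer} and \eqref{pinsker}.
\end{proof}

\begin{remark}
The moment condition is of the same type as in \cite[Theorem 4.6]{K}, with a different constant in place of $M$. The lower semicontinuity of $G(\cdot,z)$ assumed there is not needed. For the Average Value at Risk at level $\alpha$ we have $\Phi^{*}(y)=y^{+}/(1-\alpha)$, and the moment condition reduces to (A 2).
\end{remark}

\begin{remark}
If $|G|\le L$, the method covers every distribution-invariant $\rho$ which is weakly continuous on the distributions on $[-L,L]$. This compact space is metrized by $\sup_{|x|\le L}|\EEE[(X+x)^{+}]-\EEE[(Y+x)^{+}]|$, so $\rho$ has a modulus of continuity $\omega$ for this metric with $\omega(0+)=0$. By Lemma \ref{compose} with $\varphi(y)=y^{+}$ and $\xi\equiv M=L$, Corollary \ref{transfer} applies to the error of the SAA for \eqref{averse}, with $r_{n}=8\sqrt2\,\kappa_{n}L/\sqrt n$ and $B_{n,b}^{\zeta}=\Omega$.
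\end{remark}

\section{Proofs}\label{proofs}
In Subsections \ref{pfUpper} -- \ref{pfGauss} we work in the setting of Theorem \ref{sanov} and write $\|\cdot\|:=\|\cdot\|_{\FFF}$, $\kappa:=\kappa_{n}(\FFF,\zeta)$ and $\cQ:=\cQ_{b}^{\zeta}$. Note that $b/\sqrt n\le r_{n}$. For $z=(z_{1},\dots,z_{n})\in(\RRR^{d})^{n}$ let $P_{z}$ be the empirical distribution, and let $B:=\{z\mid P_{z}\in\cQ\}$. Markov's inequality gives $P^{n}(B)\ge1/2$.

Let $\hat Q_{k}$ be the empirical distribution of $k\le n$ independent draws from a distribution $Q$ with $Q[\zeta^{2}]<\infty$. By symmetrization \cite[Lemma 2.3.1]{vdVW}, $\EEE\|\hat Q_{k}-Q\|$ is at most twice the corresponding Rademacher average. Hence \eqref{type} and Jensen's inequality give
\begin{equation}\label{sym}
\EEE\|\hat Q_{k}-Q\|\le2\kappa\|\zeta\|_{Q,2}/\sqrt k.
\end{equation}
By Hoeffding's comparison \cite[Proposition A.1.9]{vdVW}, the expectation of a convex function of a sum of vectors drawn without replacement from a finite population is at most the one for drawing with replacement. So for $Q=P_{z}$ the bound \eqref{sym} also holds for $k$ draws without replacement from $z_{1},\dots,z_{n}$.

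\subsection{Proof of Theorem \ref{sanov}, 1)}\label{pfUpper}
Put $r:=12r_{n}$. The next lemma is the core of the argument.

\begin{lemma}\label{key}
Let $\nu$ be a probability measure with a bounded $P^{n}$-density which is invariant under permutations of the coordinates and vanishes outside $B$. Then there is a stochastic kernel $z\mapsto\bar Q_{z}$ such that
\[
\EEE_{\nu}\big[D(\bar Q_{z})\big]\le\frac{D(\nu\|P^{n})}{n},\qquad\EEE_{\nu}\big[\bar Q_{z}[\zeta^{2}]\big]\le b^{2},\qquad\EEE_{\nu}\|\bar Q_{z}-P_{z}\|\le r.
\]
\end{lemma}
\begin{proof}
For $k=0,\dots,n-1$ let $Q_{k}$ be the conditional distribution of $z_{k+1}$ given $z_{1},\dots,z_{k}$ under $\nu$, and set $\bar Q_{z}:=n^{-1}\sum_{k=0}^{n-1}Q_{k}$. The chain rule for relative entropy and the exchangeability of $\nu$ give, respectively,
\begin{equation}\label{chain}
\sum_{k=0}^{n-1}\EEE_{\nu}\big[D(Q_{k})\big]=D(\nu\|P^{n}),\qquad\EEE_{\nu}\big[Q_{k}[\zeta^{2}]\big]=\EEE_{\nu}\big[P_{z}[\zeta^{2}]\big]\le b^{2}.
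\end{equation}
As $D$ is convex, the first two assertions follow.

For $1\le k\le n-1$ let $L_{k}$ and $R_{k}$ be the empirical distributions of $z_{1},\dots,z_{k}$ and of $z_{k+1},\dots,z_{n}$. An independent uniform permutation of the coordinates does not change $\nu$. Therefore \eqref{sym} for sampling without replacement yields
\[
\EEE_{\nu}\|L_{k}-P_{z}\|\le\frac{2\kappa b}{\sqrt k},\qquad\EEE_{\nu}\|R_{k}-P_{z}\|\le\frac{2\kappa b}{\sqrt{n-k}}.
\]
By exchangeability again, $Q_{k}$ is the conditional distribution of each of $z_{k+1},\dots,z_{n}$ given $z_{1},\dots,z_{k}$. Hence, almost surely,
\[
Q_{k}[h]-L_{k}[h]=\EEE_{\nu}\big[R_{k}[h]-L_{k}[h]\,\big|\,z_{1},\dots,z_{k}\big]\quad\text{for all }h\in\FFF,
\]
and so $\EEE_{\nu}\|Q_{k}-L_{k}\|\le\EEE_{\nu}\|R_{k}-L_{k}\|$. The triangle inequality now gives
\[
\EEE_{\nu}\|Q_{k}-P_{z}\|\le\EEE_{\nu}\|R_{k}-P_{z}\|+2\,\EEE_{\nu}\|L_{k}-P_{z}\|\le\frac{2\kappa b}{\sqrt{n-k}}+\frac{4\kappa b}{\sqrt k}.
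\]
For $k=0$ we use $\|Q_{0}-P_{z}\|\le Q_{0}[\zeta]+P_{z}[\zeta]\le2b$. Since $\sum_{k=1}^{n-1}k^{-1/2}\le2\sqrt n-1$, we arrive at
\[
n\,\EEE_{\nu}\|\bar Q_{z}-P_{z}\|\le2b+6\kappa b\,(2\sqrt n-1)\le12\kappa b\sqrt n\le nr.\qedhere
\]
\end{proof}

Let $\cD$ be the convex set of all probability measures $Q$ with $D(Q)<\infty$ and $Q[\zeta^{2}]<\infty$. It is separable for the metric $\int(1+\zeta^{2})\,d|Q-Q'|+|D(Q)-D(Q')|$, because it embeds isometrically into $L^{1}((1+\zeta^{2})P)\times\RRR$. The infima over $\cD$ or its subsets which occur below may thus be taken over countable sets. In particular the event in Theorem \ref{sanov}, 1) is measurable, and
\[
\Lambda_{\lambda,\beta}(z):=\inf_{Q\in\cD}\Big\{D(Q)+\lambda\|Q-P_{z}\|+\beta\,Q[\zeta^{2}]\Big\}\qquad(\lambda,\beta\ge0)
\]
is jointly measurable in $(\lambda,\beta,z)$. It is nondecreasing in $\lambda$ and in $\beta$.

\begin{lemma}\label{laplace}
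For all $\lambda,\beta\ge0$ we have $\int_{B}e^{n\Lambda_{\lambda,\beta}}\,dP^{n}\le e^{n(\lambda r+\beta b^{2})}$.
\end{lemma}
\begin{proof}
The function $\Lambda_{\lambda,\beta}$ is nonnegative and permutation invariant. The choice $Q=P$ shows that it is bounded on $B$. Let $C$ denote the integral, and let $\nu$ have the density $C^{-1}e^{n\Lambda_{\lambda,\beta}}$ on $B$ and $0$ elsewhere. Then $\ln C=n\,\EEE_{\nu}[\Lambda_{\lambda,\beta}]-D(\nu\|P^{n})$. The measure $\bar Q_{z}$ from Lemma \ref{key} belongs to $\cD$ for $\nu$-almost all $z$. Inserting it in the infimum gives $\EEE_{\nu}[\Lambda_{\lambda,\beta}]\le D(\nu\|P^{n})/n+\lambda r+\beta b^{2}$.
\end{proof}

It remains to turn the two penalties into constraints. The Lagrange multipliers depend on the sample, and we integrate over them, as in the method of mixtures \cite{Robbins}.
\medskip

Fix $s>0$. Let $A$ be the set of all $z\in B$ for which no $Q\in\cQ$ satisfies both $D(Q)<s$ and $\|Q-P_{z}\|<26r_{n}$. Set
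\[
\eta:=\sqrt{2/(ns)},\qquad c:=(1+\eta/2)\,b^{2}.
\]
We claim that for $z\in A$ there is no $Q\in\cD$ with
\begin{equation}\label{box}
D(Q)<(1+\eta)s,\qquad\|Q-P_{z}\|<2r,\qquad Q[\zeta^{2}]<c.
\end{equation}
Otherwise consider $Q':=(Q+\eta P)/(1+\eta)$. Convexity gives $D(Q')<s$, and $P[\zeta^{2}]\le b^{2}/2$ gives $Q'\in\cQ$. Since $Q-Q'=\eta(Q'-P)$, inequality \eqref{pinsker} yields
\[
\|Q-Q'\|\le\eta b\sqrt{4s/3}=b\sqrt{8/(3n)}\le2r_{n}.
\]
Thus $\|Q'-P_{z}\|<26r_{n}$, contrary to $z\in A$.

Let $z\in A$. The points of $\RRR^{3}$ which dominate $(D(Q),\|Q-P_{z}\|,Q[\zeta^{2}])$ coordinatewise for some $Q\in\cD$ form a nonvoid convex set. By the claim it is disjoint from the open orthant described by \eqref{box}. Separating the two sets, we find $\alpha,\lambda_{0},\beta_{0}\ge0$, not all zero, such that
\begin{equation}\label{sep}
\alpha D(Q)+\lambda_{0}\|Q-P_{z}\|+\beta_{0}Q[\zeta^{2}]\ge\alpha(1+\eta)s+2r\lambda_{0}+c\beta_{0}\quad\text{for all }Q\in\cD.
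\end{equation}
Define
\[
U(z):=2n^{2}rc\int_{0}^{\infty}\!\!\int_{0}^{\infty}\exp\Big(n\big[\Lambda_{\lambda,\beta}(z)-2r\lambda-c\beta\big]\Big)\,d\lambda\,d\beta.
\]
If $\alpha>0$, we normalize to $\alpha=1$. Then \eqref{sep} and monotonicity give $\Lambda_{\lambda,\beta}(z)\ge(1+\eta)s+2r\lambda_{0}+c\beta_{0}$ on $[\lambda_{0},\infty[\,\times[\beta_{0},\infty[$. Integration over this quadrant shows $U(z)\ge e^{n(1+\eta)s}$.

If $\alpha=0$, we may multiply \eqref{sep} by any $k\in\NNN$. As $D\ge0$, the same computation shows that each quadrant $[k\lambda_{0},\infty[\,\times[k\beta_{0},\infty[$ contributes at least $1$ to $U(z)$. These quadrants decrease to the empty set, so $U(z)=\infty$.

Hence $U\ge e^{n(1+\eta)s}$ on $A$. On the other hand, Lemma \ref{laplace} and Tonelli's theorem give
\[
\int_{B}U\,dP^{n}\le2n^{2}rc\int_{0}^{\infty}\!\!\int_{0}^{\infty}e^{-nr\lambda-n\eta b^{2}\beta/2}\,d\lambda\,d\beta=2\,(1+2/\eta).
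\]
Since $2/\eta=n\eta s=\sqrt{2ns}$, Markov's inequality yields
\[
P^{n}(A)\le2\big(1+\sqrt{2ns}\big)e^{-\sqrt{2ns}}\,e^{-ns}\le2e^{-ns}.\tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{sanov}, 2)}\label{pfLower}
We use a change of measure. Neither $\zeta^{2}$ nor the logarithm of the density need have a variance under $Q$. We therefore damp their large values first, so that their sums stay essentially below their means with substantial probability. For a single sum, such a property is the subject of Feige's inequality \cite{Feige}.

We may assume $m:=D(Q)<\infty$. Set $\eta:=60\big(n^{-1/2}+(nm)^{-1/2}\big)$ if $m>0$, and $\eta:=1$ if $m=0$. From $\|Q-P\|\le(1+2^{-1/2})b$ and \eqref{pinsker} we obtain
\begin{equation}\label{mix}
\eta\|Q-P\|\le180\,b/\sqrt n\le180r_{n}.
\end{equation}
Suppose first that $\eta\ge1$. By \eqref{sym} and Markov's inequality, $\|P_{z}-P\|\le8r_{n}$ holds with $P^{n}$-probability at least $3/4$. Together with $P^{n}(B)\ge1/2$ and \eqref{mix} this proves the assertion.
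\medskip

From now on let $\eta<1$, so that $\sqrt n>60$ and $\sqrt{nm}>60$. Put $Q':=(1-\eta)Q+\eta P$ and $\ell:=\ln(dQ'/dP)$. Then
\begin{equation}\label{Qprime}
Q'[\ell]\le(1-\eta)m,\qquad Q'[\zeta^{2}]\le(1-\eta/2)\,b^{2}.
\end{equation}
The inequality $q(\ln q)^{2}\le2(q\ln q-q+1)$ for $0<q\le1$ gives
\begin{equation}\label{ell}
Q'[(\ell^{-})^{2}]\le2m\quad\text{and hence}\quad Q'[\ell^{+}]\le m+\sqrt{2m}.
\end{equation}

Let $Y_{1}:=\zeta^{2}$ and $Y_{2}:=\ell^{+}$. If $Q'(Y_{i}>0)\le16/n$, let $u_{i}$ be the indicator function of $\{Y_{i}>0\}$. Otherwise there is, by continuity, some $\tau_{i}>0$ such that $u_{i}:=\min\{Y_{i}/\tau_{i},1\}$ satisfies $Q'[u_{i}^{2}]=16/n$. Define
\[
w:=(1-u_{1})(1-u_{2}),\qquad f:=w/Q'[w],\qquad dR:=f\,dQ'.
\]
Since $0\le1-w\le u_{1}+u_{2}$, we have $\|1-w\|_{Q',2}\le8/\sqrt n\le1/2$. Consequently
\begin{equation}\label{f}
f\le1/Q'[w]\le1+16/\sqrt n\le2,\qquad\|f-1\|_{Q',2}\le16/\sqrt n.
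\end{equation}
We claim that each of the following five inequalities fails with $R^{n}$-probability at most $1/8$:
\begin{align}
\sum_{j=1}^{n}Y_{i}(z_{j})&\le(n+16\sqrt n)\,Q'[Y_{i}]\qquad(i=1,2),\label{e1}\\
\sum_{j=1}^{n}\ell^{-}(z_{j})&\ge nQ'[\ell^{-}]-20\sqrt{2nm},\label{e2}\\
\sum_{j=1}^{n}\ln f(z_{j})&\le259,\label{e3}\\
\|P_{z}-R\|&\le23r_{n}.\label{e4}
\end{align}
If $Q'(Y_{i}>0)\le16/n$, then $Y_{i}=0$ holds $R$-a.s., and \eqref{e1} is trivial. Otherwise $Y_{i}\ge\tau_{i}u_{i}$, with equality on $\{w>0\}$. This gives $Q'[wY_{i}]\le Q'[(1-u_{i})Y_{i}]\le Q'[Y_{i}]-16\tau_{i}/n$, and with \eqref{f}
\[
nR[Y_{i}]\le(n+16\sqrt n)\,Q'[Y_{i}]-16\tau_{i},\qquad nR[Y_{i}^{2}]\le2n\tau_{i}^{2}\,Q'[u_{i}^{2}]=32\tau_{i}^{2}.
\]
So Chebyshev's inequality settles \eqref{e1}. It also settles \eqref{e2}, because \eqref{ell} and \eqref{f} imply $nR[\ell^{-}]\ge nQ'[\ell^{-}]-16\sqrt{2nm}$ and $nR[(\ell^{-})^{2}]\le4nm$. Under $R^{n}$ the product $\prod_{j}f(z_{j})$ has expectation $Q'[f^{2}]^{n}\le e^{256}$, and $\|P_{z}-R\|$ has expectation at most $2\sqrt2\,r_{n}$ by \eqref{sym}. Markov's inequality now settles \eqref{e3} and \eqref{e4}.

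Thus the set $E$ on which all five inequalities hold has $R^{n}(E)\ge3/8$. Let $z\in E$. Since $\eta/2\ge16/\sqrt n$, it follows from \eqref{Qprime} and \eqref{e1} that $z\in B$. Next, $\|R-Q'\|\le\|f-1\|_{Q',2}\,b\le16r_{n}$. Combined with \eqref{e4} and \eqref{mix} this gives $\|P_{z}-Q\|\le(23+16+180)r_{n}\le220r_{n}$. Finally, \eqref{Qprime}, \eqref{ell} and \eqref{e1} -- \eqref{e3} yield
\begin{align*}
\sum_{j=1}^{n}\ln\frac{dR}{dP}(z_{j})&\le n(1-\eta)m+16\sqrt n\,m+36\sqrt{2nm}+259\\
&\le nm-44\sqrt n\,m-9\sqrt{nm}+259\le nm.
\end{align*}
Therefore $P^{n}(E)\ge e^{-nm}R^{n}(E)\ge\frac14e^{-nm}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{gauss}}\label{pfGauss}
We follow Marton's coupling method \cite{Marton}, with $\FFF=\FFF^{\Theta}$ and $\zeta=\xi$. Let $A\subseteq B$ be the set of samples in question. We may assume $P^{n}(A)>0$, and we set $\nu:=P^{n}(\,\cdot\mid A)$, so that $D(\nu\|P^{n})=-\ln P^{n}(A)$. With $Q_{k}$ as in the proof of Lemma \ref{key}, draw $(z_{k+1},z'_{k+1})$ successively from the maximal coupling of $Q_{k}$ and $P$. Then $z$ has law $\nu$ and $z'$ has law $P^{n}$. By \eqref{pinsker0}, \eqref{chain} and the Cauchy--Schwarz inequality,
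\[
\EEE\|P_{z}-P_{z'}\|\le\frac1n\sum_{k=0}^{n-1}\EEE\Big[\int\xi\,d|Q_{k}-P|\Big]\le\Big(\frac{4b^{2}D(\nu\|P^{n})}{3n}\Big)^{1/2}.
\]
The left-hand side is at least $\EEE\|P_{z}-P\|-\EEE\|P_{z'}-P\|$, which is at least $x$ by \eqref{sym}. Solving for $P^{n}(A)$ completes the proof. \hfill$\Box$

\subsection{Proofs of Proposition \ref{kappa} and Lemma \ref{compose}}\label{pfRad}
Fix points $z_{j}$ and weights $\lambda_{j}$, not all zero, and write $S(f):=(\sum_{j}\lambda_{j}^{2}f(z_{j})^{2})^{1/2}$. We use the contraction principle \cite[Theorem 4.12]{LT}: if $V\subseteq\RRR^{n}$ is bounded and the $\varphi_{j}$ are $1$-Lipschitz with $\varphi_{j}(0)=0$, then
\begin{equation}\label{contraction}
\EEE\Big[\sup_{t\in V}\Big|\sum_{j}\sigma_{j}\varphi_{j}(t_{j})\Big|\Big]\le2\,\EEE\Big[\sup_{t\in V}\Big|\sum_{j}\sigma_{j}t_{j}\Big|\Big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{kappa}]
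1) This is Dudley's chaining. The vectors $(\lambda_{j}G(\theta,z_{j}))_{j\le n}$ form a set $V$ in the centered Euclidean ball of radius $S(\xi)$. Let $Q$ be proportional to $\sum_{j}\lambda_{j}^{2}\delta_{z_{j}}$. For $i\ge1$, $V$ contains a $2^{-i}S(\xi)$-net $V_{i}$ with at most $N_{i}:=N(2^{-i}\|\xi\|_{Q,2},\FFF^{\Theta},L^{2}(Q))$ points. Put $V_{0}:=\{0\}$, and link each point of $V_{i}$ to a nearest point of $V_{i-1}$. There are at most $N_{i}$ such links $t$, each of length at most $2^{1-i}S(\xi)$. The expected maximum of $|\sum_{j}\sigma_{j}t_{j}|$ over them is therefore at most $2^{1-i}S(\xi)\sqrt{2\ln(2N_{i})}$. Since $2^{1-i}=4(2^{-i}-2^{-i-1})$, summation over $i$ gives at most $4\sqrt2\,J(\FFF^{\Theta},\xi,1/2)\,S(\xi)$. Note that $4\sqrt2\,J(\FFF^{\Theta},\xi,1/2)\ge1$, and that the supremum does not increase on passing to a subset of $\Theta$.

2) The part $\varphi(0,\cdot)$ contributes at most $S(\xi)$ to the left-hand side of \eqref{type}. By \eqref{contraction} the remainder contributes at most $2\,\EEE\|\sum_{j}\sigma_{j}\lambda_{j}a(z_{j})\|_{2}\le2S(\xi)$.
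\end{proof}

\begin{proof}[Proof of Lemma \ref{compose}]
On the interval $[-\xi(z)-M,\xi(z)+M]$ the function $\varphi$ has Lipschitz constant $L(z):=\varphi'_{+}(\xi(z)+M)$. As $\varphi(0)=0$, $\zeta$ is an envelope. Moreover, $\lambda_{j}\varphi(G(\theta,z_{j})+x)$ is a $1$-Lipschitz function of $t_{j}:=\lambda_{j}L(z_{j})(G(\theta,z_{j})+x)$ which vanishes at $0$. By \eqref{contraction}, and by \eqref{type} for $\FFF^{\Theta}$ with the weights $\lambda_{j}L(z_{j})$, the Rademacher average of $\FFF_{\varphi,M}$ is at most
\[
2\big(\kappa_{n}S(L\xi)+M\,S(L)\big)\le4\kappa_{n}S(\zeta).\qedhere
\]
\end{proof}

\end{document}
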